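# The best approximation by logistic networks with a common weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the network operators of Chen and Cao all hidden neurons have the same inner weight. We determine how well logistic networks with this property approximate in the uniform norm on $[-1,1]$, when the common weight, the $n$ thresholds and the outer coefficients are unrestricted and may depend on the target. On the unit ball of $W^r_p$, with integer $r\ge2$ and $1\le p\le\infty$, the exact order is $n^{-r}(\log n)^{1/p}$. For $|x|$ the least error is asymptotic to $8\beta_1\log n/(\pi^2n^2)$, where $\beta_1$ is Bernstein's constant. More generally, we find the exact asymptotics for a $C^\infty$ function plus finitely many interior singular terms $d_i|x-x_i|^\alpha$, where $\alpha>1/2$ is not an even integer. For $0<\alpha\le1/2$ the order is $1/n$.

**Keywords:** Approximation; Sigmoidal function; Neural networks; Lower bounds; Bernstein's constant

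## 1. Introduction

A sigmoidal function has the limit $0$ at $-\infty$ and the limit $1$ at $+\infty$. The one considered here is the logistic function
$$s(x)=\frac1{1+e^{-x}}.$$
From $\phi(x)=\frac12(s(x+1)-s(x-1))$, Chen and Cao [1] built the operators
$$G_{n,d}(f,x)=\sum_{|k|\le n+d}f(k/n)\,\phi(nx-k),\qquad d\le n,$$
where $f\in C[-1,1]$ is continued by its endpoint values. They proved
$$\|f-G_{n,d}(f)\|\le\omega(f,n^{-1/2})+16\|f\|\big(e^{-d}+e^{-\sqrt n}\big),$$
where $\|\cdot\|$ is the uniform norm on $[-1,1]$ and $\omega$ is the modulus of continuity.

Written in terms of $s$, this network has $2(n+d)+3$ neurons, all with the same inner weight. The weight stays common to all neurons if we change the slope of the kernel, the nodes, the extension of $f$, or the rule for the coefficients. To find the limit of all such improvements, we put
$$\mathcal N_n(a)=\Big\{c_0+\sum_{j=1}^nc_js(ax-b_j):\ b_j,c_j\in\mathbb R\Big\},\qquad
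E_n(f)=\inf_{a>0}\ \inf_{N\in\mathcal N_n(a)}\|f-N\|.$$
Negative weights give nothing new, since $s(-x)=1-s(x)$.

Two effects compete in $E_n(f)$. A cluster of $K$ thresholds resolves details of length about $1/(aK)$, which favours a large weight. On the other hand, following a smooth nonconstant function to accuracy $n^{-\gamma}$, $\gamma>1$, with a large weight $a$ takes about $a\log n$ neurons. Section 2 makes both effects precise.

The first main result, Theorem 2 in Section 3, gives the exact order $n^{-r}(\log n)^{1/p}$ on the unit ball of $W^r_p$ for integers $r\ge2$ and $1\le p\le\infty$. The second, Theorem 3 in Section 4, treats individual functions with algebraic singularities. It contains the formula
$$\lim_{n\to\infty}\frac{n^2}{\log n}E_n(|x|)=\frac{8\beta_1}{\pi^2}=0.22709\ldots,$$
whereas the estimate of [1] gives $O(n^{-1/2})$ for this function. The lower bounds assume nothing about the size of the parameters. The matching constructions depend nonlinearly on $f$, and we claim no bound on their outer coefficients.

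## 2. The translates of the logistic function

The letters $C,c$ denote positive constants independent of $n$, and $|E|$ is the Lebesgue measure of $E$. We fix two $C^\infty$ functions supported in $[-1,1]$. The first, $\chi$, is even, satisfies $0\le\chi\le1$, and equals $1$ on $[-\frac12,\frac12]$. The second, $\vartheta$, satisfies $\sum_{i\in\mathbb Z}\vartheta(t-i)=1$.

Let $e_K(F)$ be the error of best uniform approximation to $F$ on $[-1,1]$ by polynomials of degree at most $K$. Jackson's theorem [2, Chapter 7] and Hölder's inequality give
$$e_K(F)\le C_rK^{-r+1/p}\|F\|_{W^r_p},\qquad K\ge1. \tag{2.1}$$

With $\hat F(\xi)=\int F(t)e^{-i\xi t}\,dt$, we use the classical transforms
$$\mu(\xi):=\widehat{s'}(\xi)=\frac{\pi\xi}{\sinh\pi\xi},\qquad
\Big(\frac1{2\cosh(t/2)}\Big)^{\wedge}=\frac\pi{\cosh\pi\xi},\qquad
\Big(\mathrm{p.v.}\frac1{2\sinh(t/2)}\Big)^{\wedge}=-i\pi\tanh\pi\xi. \tag{2.2}$$
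Truncating the power series of $1/\mu$ leads to the operator
$$\mathcal D_MF=\sum_{j=0}^{M-1}\frac{(-\pi^2)^j}{(2j+1)!}F^{(2j+1)}.$$
We have $0\le1-\mu(\xi)\sum_{j<M}(\pi\xi)^{2j}/(2j+1)!\le C_M\xi^{2M}$. Hence, if $F'$ is a constant plus a function in $C_c^\infty(\mathbb R)$,
$$\sup_{\mathbb R}|(\mathcal D_MF)*s'-F'|\le C_M\big\|\widehat{F^{(2M+1)}}\big\|_1. \tag{2.3}$$

We begin with two constructions. The first uses equally spaced thresholds. It is the standard Poisson summation argument, which appears in related forms in [1,3,4].

**Lemma 1.** *Let $\nu$ be a real Schwartz function, $a>0$ and $\lambda\ge2\pi^2$. There is a network $R$ of weight $1$, with at most*
$$\frac\lambda{2\pi^2}\,\big|\{b:\ |b|\le a+\lambda,\ \nu(b)\ne0\}\big|$$
*neurons, such that, with an absolute constant $C$,*
$$\Big|R(t)-\int_0^t(\nu*s')(u)\,du\Big|\le Ce^{-\lambda}\|\hat\nu\|_1+Ca\int_{|\xi|>1}|\hat\nu(\xi)|\,d\xi,\qquad|t|\le a.$$

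**Proof.** Put $h=2\pi^2/\lambda\le1$, $b_k=\theta+kh$ and $\omega_l=2\pi l/h$. By Poisson's formula,
$$h\sum_k\nu(b_k)s'(u-b_k)=\frac1{2\pi}\int\hat\nu(\xi)\sum_l\mu(\xi+\omega_l)e^{i(\xi+\omega_l)u-i\omega_l\theta}\,d\xi.$$
The term $l=0$ is $(\nu*s')(u)$. After integration over $u$ from $0$ to $t$, the other terms contribute at most
$$\frac1{2\pi}\int|\hat\nu(\xi)|\sum_{l\ne0}\mu(\xi+\omega_l)\min\Big(a,\frac2{|\xi+\omega_l|}\Big)\,d\xi.$$
The inner sum is at most $Ce^{-\lambda}$ for $|\xi|\le1$, and at most $Ca$ for all $\xi$.

The integrated left side is a constant plus $h\sum_k\nu(b_k)s(t-b_k)$. For $|b_k|>a+\lambda$, replace $s(t-b_k)$ by $0$ if $b_k>0$ and by $1$ if $b_k<0$. This changes the sum by at most $Ce^{-\lambda}\sup|\nu|\le Ce^{-\lambda}\|\hat\nu\|_1$. Finally, the mean over $\theta\in[0,h)$ of the number of points $b_k$ in a set $E$ is $|E|/h$, so some $\theta$ gives the stated count. □

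The second construction uses a cluster of thresholds. It rests on the identity
$$s(t-b)=\frac12+\frac12\,\frac{v-\tau}{1-\tau v},\qquad v=\tanh\frac t2,\quad\tau=\tanh\frac b2. \tag{2.4}$$

**Lemma 2.** *Let $F\in C(\mathbb R)$ be supported in $[-1,1]$, and put $F^\sharp(v)=F(2\operatorname{artanh}v)/(1-v^2)$, with $F^\sharp(\pm1)=0$. For $K\ge1$ there is a function $R$, a uniform limit on $\mathbb R$ of elements of $\mathcal N_{K+2}(1)$, such that*
$$|F(t)-R(t)|\le e_K(F^\sharp)\operatorname{sech}^2(t/2),\qquad t\in\mathbb R.$$
*If $F\in W^r_p(\mathbb R)$, then $e_K(F^\sharp)\le C_rK^{-r+1/p}\|F\|_{W^r_p}$.*

**Proof.** Let $P$ be the polynomial of best approximation to $F^\sharp$, and take $R(t)=(1-v^2)P(v)$. The error bound is immediate. Moreover, $R$ is the uniform limit of
$$(1-v^2)P(v)\Big/\prod_{j=1}^{K+2}(1-\tau_jv)$$
as distinct nonzero numbers $\tau_j$ tend to $0$. By partial fractions and (2.4), these functions belong to $\mathcal N_{K+2}(1)$. The last assertion follows from (2.1). □

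We turn to the tools for lower bounds. Every element of $\mathcal N_n(1)$ with thresholds $u_1,\dots,u_n$ has the form
$$R(z)=P(e^z)\Big/\prod_{j=1}^n(e^z+e^{u_j}), \tag{2.5}$$
where $P$ is a real polynomial of degree at most $n$. The next lemma is a weighted form of the Bernstein–Walsh inequality for rational functions with prescribed poles [5].

**Lemma 3.** *Let $R$ have the form (2.5), with real $u_j$ that need not be distinct. Suppose that $|R(u)|\le(\kappa+\lambda|u-u_0|)^M$ on $\mathbb R$, where $\kappa,\lambda\ge0$, $u_0\in\mathbb R$ and $M\in\mathbb N$. Then, for $z=u+iy$ with $|y|\le\pi$,*
$$|R(z)|\le2^{M/2}(\kappa+\lambda|z-u_0|)^M\exp\Big(\sum_{j=1}^n\operatorname{artanh}\frac{\sin(|y|/2)}{\cosh((u-u_j)/2)}\Big).$$

**Proof.** We may assume $\kappa>0$ and $y\ge0$. The function
$$B(z)=\prod_{j=1}^n\frac{e^{(z-u_j)/2}-i}{e^{(z-u_j)/2}+i}$$
is analytic in the strip $0\le\operatorname{Im}z\le2\pi$, cancels the poles of $R$ there, and has modulus $1$ on both edges. Since $R$ has period $2\pi i$, the bounded analytic function $R(z)B(z)(\kappa-i\lambda(z-u_0))^{-M}$ has modulus at most $2^{M/2}$ on both edges. The same bound therefore holds in the strip. The exponential in the statement equals $1/|B(z)|$. □

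The sum in Lemma 3 is at most
$$\Gamma(u)=\sum_{j=1}^n\log\coth\frac{|u-u_j|}4,\qquad\text{and}\qquad\int_{\mathbb R}\Gamma(u)\,du=\pi^2n. \tag{2.6}$$
The function $\Gamma$ is convex on every interval that contains no threshold.

**Lemma 4.** *Let $R(z)=c_0+\sum_jc_js(z-u_j)$, and let $u_-<u_+$ be real numbers different from the $u_j$. If $|R|\le H$ on the lines $\operatorname{Re}z=u_\pm$, then for some real constant $c_*$,*
$$\Big|R(u)-c_*-\sum_{u_-<u_j<u_+}c_js(u-u_j)\Big|\le\frac H{e^{u-u_-}-1}+\frac H{e^{u_+-u}-1},\qquad u_-<u<u_+.$$

**Proof.** Write $R(z)=\rho(e^z)$ and $w=e^u$. Integrate $\rho(\zeta)/(2\pi i(\zeta-w))$ over the boundary of the annulus $e^{u_-}<|\zeta|<e^{u_+}$. By the residue theorem the result is
$$R(u)-\sum_{u_-<u_j<u_+}c_j\big(s(u-u_j)-1\big).$$
The inner circle contributes at most $He^{u_-}/(w-e^{u_-})$. The contribution of the outer circle differs from its value at $w=0$ by at most $Hw/(e^{u_+}-w)$. □

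The next estimate uses two classical ideas. The Loewner kernel of a rational function has finite rank, and singular values of Hankel-type operators bound errors of rational approximation from below (see [6]).

**Lemma 5.** *Let $\nu$ be bounded and continuous, with $\nu\ge\nu_0>0$ on $\mathbb R$, and let $\Phi'=\nu*s'$. For every bounded interval $I$ of positive length and every $R\in\mathcal N_m(1)$,*
$$\sup_I|\Phi-R|\ge\frac\pi2\,\nu_0\exp\Big(-\frac{2\pi^2(m+1)}{|I|}\Big).$$

**Proof.** Put $\psi(t)=\frac12\operatorname{sech}(t/2)$. Consider the functions $\sin(\pi k(t-\inf I)/|I|)$, $1\le k\le m+1$, extended by zero outside $I$. Their span contains a real $w$ with $\|w\|_2=1$ such that $\psi*w$ vanishes at the $m$ thresholds of $R$. Also $\|w'\|_2\le\pi(m+1)/|I|$. Define
$$Q(F)=\iint\frac{F(t)-F(u)}{2\sinh((t-u)/2)}\,w(t)w(u)\,dt\,du.$$
Since
$$\frac{s(t-b)-s(u-b)}{2\sinh((t-u)/2)}=\psi(t-b)\psi(u-b),$$
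we have $Q(R)=0$ and $Q(\Phi)=\int\nu(b)(\psi*w)(b)^2\,db$. By (2.2), Jensen's inequality and the Cauchy–Schwarz inequality,
$$Q(\Phi)\ge\pi^2\nu_0\int e^{-2\pi|\xi|}\,\frac{|\hat w(\xi)|^2}{2\pi}\,d\xi\ge\pi^2\nu_0e^{-2\pi\|w'\|_2}.$$

On the other hand, $Q(F)=2\int Fw\,\mathcal Hw$ for smooth $F$, where $\mathcal H$ is convolution with $\mathrm{p.v.}\,1/(2\sinh(t/2))$. By (2.2), $\mathcal H$ has norm $\pi$ on $L^2(\mathbb R)$. Hence $Q(\Phi)=Q(\Phi-R)\le2\pi\sup_I|\Phi-R|$. □

A network that approximates on $[-1,1]$ may be huge outside this interval. A change of variable removes the difficulty. Given $a>0$, put
$$T=\tanh\frac a2,\qquad A=\frac aT,\qquad X(u)=\frac2a\operatorname{artanh}\Big(T\tanh\frac u2\Big).$$
Then $\max(a,2)\le A\le a+2$, and $X$ maps $\mathbb R$ increasingly onto $(-1,1)$. Its inverse is
$$U(x)=ax+\log\frac{1-e^{-a(1+x)}}{1-e^{-a(1-x)}}. \tag{2.7}$$
Differentiation gives
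$$AX'(u)=\frac1{1+(1-T^2)\sinh^2(u/2)}=1-\frac{\sinh^2(aX(u)/2)}{\sinh^2(a/2)}. \tag{2.8}$$
The middle expression has modulus at most $2$ for $|\operatorname{Im}u|\le\pi/2$. Using the convexity of $\sinh$ on $[0,\infty)$ and Cauchy's estimates, we obtain on $\mathbb R$, uniformly in $a$,
$$\frac{1-X^2}A\le X'\le\frac1A,\qquad|X^{(j)}|\le\frac{C_j}A\quad(j\ge1). \tag{2.9}$$

By (2.4), $s(aX(u)-b_j)$ is a Möbius function of $\tanh(u/2)$. It has the same pole as $s(u-u_j)$, where $\tanh(u_j/2)=T\tanh(b_j/2)$, and so is an affine function of $s(u-u_j)$. Consequently
$$N\in\mathcal N_n(a)\quad\Longrightarrow\quad\widetilde N:=N\circ X\in\mathcal N_n(1),\qquad\sup_{\mathbb R}|\widetilde N|=\|N\|.$$
We call $u_1,\dots,u_n$ the *normalized thresholds* of $N$.

We can now quantify the cost of a large weight.

**Theorem 1.** *Let $f\in C[-1,1]$ be $C^\infty$ near a closed interval $J\subset(-1,1)$ of positive length, with $f'\ne0$ on $J$. Let $N_n\in\mathcal N_n(a_n)$ and $\varepsilon_n=\|f-N_n\|$, where $n\to\infty$ along any infinite set of integers.*

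*(i) If $a_n/n\to\infty$, then $\liminf n\varepsilon_n>0$.*

*(ii) Suppose that $\varepsilon_n\le n^{-\gamma+o(1)}$ with $\gamma>1$, and that $a_n\ge n^{2/3}$. For each fixed $\delta>0$, the number $m_n$ of indices $j$ with $\operatorname{dist}(u_j/a_n,J)\le\delta$ satisfies*
$$m_n\ge(\gamma-1-o(1))\frac{|J|\,a_n\log n}{2\pi^2}.$$

*(iii) If $\varepsilon_n\le n^{-\gamma+o(1)}$ with $\gamma>1$, then*
$$\limsup\frac{a_n\log n}n\le\frac{2\pi^2}{(\gamma-1)|J|}.$$

**Proof.** We omit the index $n$. The hypotheses imply
$$|f(x)-f(x')|\le C|x-x'|,\qquad x\in[-1,1],\ x'\in J. \tag{2.10}$$

(i) The set $\{u\in U(J):\Gamma(u)\le1\}$ consists of at most $n+1$ closed intervals, none containing a threshold. By (2.6), its complement in $U(J)$ has measure at most $\pi^2n$.

Fix $D\ge1$, and let $[u_-,u_+]$ be one of these intervals, of length $\ell\ge2D$. By (2.9) and (2.10), the function $R=\widetilde N-f(X(u_-))$ satisfies $|R(u)|\le\varepsilon+C|u-u_-|/a$ on $\mathbb R$. Lemma 3 and periodicity give $|R|\le C(\varepsilon+\ell/a)$ on the lines $\operatorname{Re}z=u_\pm$. By Lemma 4, the oscillation of $\widetilde N$ on $[u_-+D,u_+-D]$ is at most $Ce^{-D}(\varepsilon+\ell/a)$. Thus the monotone function $f\circ X$ varies there by at most $C\varepsilon+Ce^{-D}\ell/a$.

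The lengths $\ell$ add up to at most $|U(J)|\le Ca$. The part of $U(J)$ not yet covered has measure at most $\pi^2n+2D(n+1)$, and $|(f\circ X)'|\le C/a$ on it. Therefore
$$0<\int_J|f'|\le Cn\varepsilon+Ce^{-D}+CDn/a,$$
with $C$ independent of $D$. Choosing $D$ large and then letting $n\to\infty$ proves (i).

(ii) Applying (i) to subsequences shows that $a=O(n)$. Put $I=aJ$. By (2.6), there are points $u_-$ to the left and $u_+$ to the right of $I$, at distance between $\delta a/2$ and $\delta a$ from $I$, with $\Gamma(u_\pm)\le2\pi^2n/(\delta a)$. Since $|\widetilde N|\le C$ on $\mathbb R$, Lemmas 3 and 4 give $R\in\mathcal N_m(1)$ with
$$\sup_I|\widetilde N-R|\le C\exp\Big(\frac{2\pi^2n}{\delta a}-\frac{\delta a}2\Big).$$
As $a\ge n^{2/3}$, this decays faster than every power of $n$.

For $u\in I$ we have $|X(u)|\le|u|/a\le\max_J|x|<1$. So (2.7) yields $X(u)=u/a+O(e^{-ca})$, and by (2.10),
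$$\sup_{u\in I}|R(u)-f(u/a)|\le n^{-\gamma+o(1)}.$$

We may assume $f'>0$ on $J$. Extend $f|_J$ to $g\in C^\infty(\mathbb R)$ with $g'\ge c$ and $g'-1$ compactly supported. Fix an integer $M\ge\gamma$, and put $F=g(\cdot/a)$ and $\nu=\mathcal D_MF$. Then $\nu\ge c/(2a)$ for large $n$. By (2.3), a suitable primitive $\Phi$ of $\nu*s'$ satisfies $|\Phi-F|\le Ca^{-2M}\le Cn^{-\gamma}$ on $I$. Lemma 5 and $a=O(n)$ now give
$$n^{-\gamma+o(1)}\ge\frac cn\exp\Big(-\frac{2\pi^2(m+1)}{a|J|}\Big).$$
Taking logarithms proves (ii).

(iii) The indices with $a<n^{2/3}$ satisfy the claim trivially. For the others, use (ii) and $m\le n$. □

## 3. The approximation of Sobolev classes

Networks with one hidden layer and a continuous sigmoidal activation are dense in $C[-1,1]$ by Cybenko's theorem [7]. Networks with a single weight were studied by Hahm and Hong [8]. The operators of [1] were developed by Costarelli and Spigler [9], and estimates of order $\omega(f,1/n)$ for operators of this kind are given in [10]. Gao and Xu [11] obtained the order $1/n$ for functions of bounded variation.

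Higher orders are usually reached by imitating polynomials, as in Mhaskar [12] and Goebbels [13]. In the uniform norm this yields $O(n^{-r+1/p})$ on $W^r_p$ and $O(n^{-\alpha})$ for $|x|^\alpha$. Recently Fu and Wang [14] and Bi and Deng [4] obtained optimal Sobolev rates with prescribed hidden parameters by deconvolution. In [4], the common scale of the tanh-difference kernel is about $(\log M)/M$ at resolution $M$. This corresponds to the weight $n/\log n$ used below.

When the kernels are adapted to the target, Hangelbroek and Ron [3] attain the rates of nonlinear wavelet approximation with Gaussians, by varying the scale from term to term. On $W^r_p$, $r\ge2$, the uniform order $n^{-r}$ is attained by free-knot splines and by rational functions (see [15]). For logistic networks, counting arguments give lower bounds of order $(n\log n)^{-r}$ (see [13,16]). We know of no earlier work that determines the order for a common weight and free thresholds when $p<\infty$.

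**Theorem 2.** *Let $r\ge2$ be an integer and $1\le p\le\infty$. There are $c,C>0$, depending only on $r$ and $p$, such that for all $n\ge2$,*
$$c\,\frac{(\log n)^{1/p}}{n^r}\le\sup_{\|f\|_{W^r_p[-1,1]}\le1}E_n(f)\le C\,\frac{(\log n)^{1/p}}{n^r}.$$

Thus a common weight suffices to gain almost the whole factor $n^{1/p}$ over polynomial approximation. The loss against free-knot splines is exactly $(\log n)^{1/p}$. In the upper estimate we distribute neurons according to local smoothness, as is usual in nonlinear approximation [3,15].

**Proof.** By monotonicity in $n$ it suffices to consider large $n$.

*The upper estimate.* It is enough to attain the bound with $Cn$ neurons. Extend $f$ to a function supported in $[-2,2]$ with $\|f\|_{W^r_p(\mathbb R)}\le C$. Put $a=n/\log n$ and $F(t)=f(t/a)$, so that $\|F^{(r)}\|_p\le Ca^{-r+1/p}$. Write $F=F_0+F_1$, where $\hat F_0=\chi\hat F$.

Define $\nu$ by $\hat\nu=\chi\widehat{F'}/\mu$. This is a real Schwartz function with
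$$\nu*s'=F_0',\qquad\operatorname{supp}\hat\nu\subset[-1,1],\qquad\|\hat\nu\|_1\le C\|F'\|_1\le C.$$
Lemma 1 with $\lambda=r\log n$ approximates $F_0$ on $[-a,a]$ within $Cn^{-r}$, using at most $C\lambda(a+\lambda)\le Cn$ neurons.

The inverse transform of $\chi$ has integral $1$, and all its higher moments vanish. Taylor's formula and Minkowski's inequality therefore give $\|F_1\|_{W^r_p}\le C\|F^{(r)}\|_p$. On $[-a,a]$, the function $F_1$ is the sum of the pieces $\vartheta(\cdot-i)F_1$ with $|i|\le a+1$.

For $p<\infty$, write the $W^r_p$ norm of the $i$th piece as $a^{-r}\rho_i^{1/p}$. Then $\sum_i\rho_i\le Ca$. Apply Lemma 2, translated to the point $i$, with $K_i=\lceil(1+\rho_i)\log n\rceil$. This uses $\sum_i(K_i+2)\le Cn$ neurons. Since $r\ge2/p$, the error of the $i$th piece is at most
$$Ca^{-r}\rho_i^{1/p}\big((1+\rho_i)\log n\big)^{-r+1/p}\operatorname{sech}^2\frac{t-i}2\le C\frac{(\log n)^{1/p}}{n^r}\operatorname{sech}^2\frac{t-i}2.$$
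For $p=\infty$, the choice $K_i=\lceil\log n\rceil$ gives the same final bound. Summing over $i$ and substituting $t=ax$ proves the upper estimate.

*The lower estimate.* We use a smooth slope to limit the weight, and then add more narrow bumps than a network of that weight can resolve. Fix $g\in C^\infty[-1,1]$ with $g=0$ on $[-1,0]$ and $g(x)=x$ on $[\frac14,1]$. For a constant $B\ge1$ to be chosen, put
$$m=\lfloor n/\log n\rfloor,\qquad y_i=\frac i{2m},\qquad H=(Bn)^{-r}(\log n)^{1/p},$$
$$f_n(x)=g(x)+H\sum_{i=1}^m\chi\big(Bn(2x+1-y_i)\big).$$
For large $n$ the bumps have disjoint supports in $[-1,0]$, and
$$\|f_n\|_{W^r_p}\le C+CH(Bn)^r\Big(\frac m{Bn}\Big)^{1/p}\le C.$$

Suppose that $\|f_n-N_n\|\le H/4$ for infinitely many $n$, with $N_n\in\mathcal N_n(a_n)$. All constants below are independent of $B$, once $n$ is large in terms of $B$. Since $\|g-N_n\|\le2H$, Theorem 1(iii), with $\gamma=r$ and $J=[\frac12,\frac34]$, gives $a_n\le Cm$.

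The network $N^*(y)=N_n((y-1)/2)$ has weight $a_n/2$, and $\|N^*\|\le2H$. Let $A,X,U,u_j$ refer to this network, and put $R=N^*\circ X$. Then $A\le Cm$. By (2.9), the points $w_i=U(y_i)$ are at least $A/(2m)$ apart. Hence
$$\sum_{i=1}^m\operatorname{sech}\frac{w_i-u}2\le C\Big(1+\frac mA\Big)\le C_1\frac mA,\qquad u\in\mathbb R.$$
Summing over $u=u_1,\dots,u_n$, we find an index $i$ with
$$\sum_{j=1}^n\operatorname{sech}\frac{w_i-u_j}2\le\Lambda:=\frac{C_1n}A.$$

For large $n$ we have $\Lambda\ge1$. In the disc $|z-w_i|\le1/\Lambda$, the sum in Lemma 3 is then at most $C\Lambda|\operatorname{Im}z|\le C$. Thus $|R|\le CH$ in this disc, and Schwarz's lemma gives
$$|R(z)-R(w_i)|\le CH\Lambda|z-w_i|.$$

Take $z=U(y_i+1/(Bn))$. By (2.9), $|z-w_i|\le2A/(Bn)=2C_1/(B\Lambda)$. If $B>2C_1$, this point lies in the disc, and $|R(z)-R(w_i)|\le C_2H/B$. But the corresponding values of $f_n$ are $0$ and $H$, so $|R(z)-R(w_i)|\ge H/2$. For $B>2\max(C_1,C_2)$ this is a contradiction. Hence $E_n(f_n)\ge H/4$ for all large $n$. □

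## 4. The approximation of functions with algebraic singularities

Let $\alpha>0$ not be an even integer. We use the following classical results of Bernstein (see [17] and the account in [18]). The limit
$$\beta_\alpha=\lim_{K\to\infty}K^\alpha e_K(|x|^\alpha) \tag{4.1}$$
exists, is finite and positive, and satisfies
$$\beta_\alpha=\inf_G\ \sup_{w\in\mathbb R}\big||w|^\alpha-G(w)\big|, \tag{4.2}$$
where $G$ runs over the entire functions of exponential type at most $1$. Varga and Carpenter [19] computed $\beta_1=0.2801694\ldots$.

We consider the functions
$$f(x)=g(x)+\sum_{i=1}^kd_i|x-x_i|^\alpha, \tag{4.3}$$
where $g\in C^\infty[-1,1]$, $k\ge1$, the points $x_i\in(-1,1)$ are distinct, and all $d_i\ne0$. Put
$$S=\sum_{i=1}^k|d_i|^{1/\alpha},\qquad\Omega=\{x\in(-1,1)\setminus\{x_1,\dots,x_k\}:f'(x)\ne0\},\qquad L=|\Omega|.$$
The set $\Omega$ is open and nonempty, so $0<L\le2$.

**Theorem 3.** *Let $\alpha>0$ not be an even integer, and let $f$ be given by (4.3). If $\alpha>1/2$, then*
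$$\lim_{n\to\infty}\Big(\frac{n^2}{\log n}\Big)^\alpha E_n(f)=\beta_\alpha\Big(\frac{4(2\alpha-1)LS}{\pi^2}\Big)^\alpha. \tag{4.4}$$
*If $0<\alpha\le1/2$, then $c/n\le E_n(f)\le C/n$, with $c,C>0$ depending on $f$.*

For $\alpha>1/2$, a common weight therefore doubles the exponent of polynomial approximation, up to a logarithm. The constant also depends on how much of the interval carries a nonzero slope. For example, it is $8\beta_1/\pi^2$ for $|x|$, but only $2\beta_1/\pi^2$ for $\max(x,0)=(x+|x|)/2$.

We first estimate the error caused by one singular point.

**Lemma 6.** *Let $f$ be given by (4.3), and fix $i$. Let $N_n\in\mathcal N_n(a_n)$ with $a_n=O(n)$, where $n\to\infty$ along any infinite set of integers. Put $u_0=U(x_i)$, and suppose that*
$$cn\le\Lambda_n\le Cn,\qquad\Lambda_n\ge\frac12\sum_{j=1}^n\operatorname{sech}\frac{u_0-u_j}2.$$
*Then*
$$\liminf\ \|f-N_n\|\Big(\frac{\Lambda_n}{X'(u_0)}\Big)^\alpha\ge|d_i|\beta_\alpha.$$

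**Proof.** Write $\varepsilon=\|f-N_n\|$, $\Lambda=\Lambda_n$ and $\sigma=\Lambda/X'(u_0)$. By (2.9), $\sigma\le CA\Lambda=O(n^2)$. We may assume that the lower limit is finite, and pass to a subsequence on which $\varepsilon\sigma^\alpha$ tends to it. Call this limit $\ell$.

The function $g_i=f-d_i|\cdot-x_i|^\alpha$ is bounded, and it is $C^\infty$ near $x_i$. By (2.9), each derivative of $v\mapsto g_i(X(u_0+2\operatorname{artanh}v))$ is bounded in a fixed neighbourhood of $0$, uniformly in $n$. Fix an integer $M>2\alpha$, and let $P$ be the Taylor polynomial of this function of degree $M-1$. Then
$$\Big|g_i(X(u))-P\Big(\tanh\frac{u-u_0}2\Big)\Big|\le C|u-u_0|^M,\qquad u\in\mathbb R.$$

The function $R(z)=\widetilde N_n(z)-P(\tanh\frac{z-u_0}2)$ has the form (2.5), with thresholds $u_1,\dots,u_n$ and $M$ copies of $u_0$. Put $R_n(w)=\sigma^\alpha R(u_0+w/\Lambda)$. For real $w$,
$$\Big|R_n(w)-d_i\big|\sigma\big(X(u_0+w/\Lambda)-x_i\big)\big|^\alpha\Big|\le\varepsilon\sigma^\alpha+Cn^{2\alpha-M}|w|^M. \tag{4.5}$$
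By (2.9), the quantity $\sigma(X(u_0+w/\Lambda)-x_i)$ is bounded in modulus by $C|w|$ and tends to $w$. In particular, $|R_n(w)|\le C(1+|w|)^M$ on $\mathbb R$.

Now let $w$ range over a compact subset of $\mathbb C$. At $z=u_0+w/\Lambda$, the sum in Lemma 3 is at most
$$(1+o(1))\frac{|\operatorname{Im}w|}{2\Lambda}\Big(M+\sum_{j=1}^n\operatorname{sech}\frac{u_0-u_j}2\Big)\le(1+o(1))|\operatorname{Im}w|.$$
By Lemma 3 and Montel's theorem, a subsequence of $R_n$ converges to an entire function $G$ with
$$|G(w)|\le C(1+|w|)^Me^{|\operatorname{Im}w|}.$$
Thus $G$ has exponential type at most $1$. From (4.5) we get $|G(w)-d_i|w|^\alpha|\le\ell$ on $\mathbb R$, and (4.2) gives $\ell\ge|d_i|\beta_\alpha$. □

The choice $\Lambda_n=n$ is always allowed. So, by (2.9), if $a_n=O(n)$, then for large $n$,
$$\|f-N_n\|\ge c\big((a_n+2)n\big)^{-\alpha}. \tag{4.6}$$

**Proof of Theorem 3.** *The upper estimate for $\alpha>1/2$.* Fix $0<\eta<1/4$, and put
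$$\tau=2\alpha-1+5\eta,\qquad a=\frac{\pi^2n}{\tau L\log n},\qquad D=n^{2\eta}.$$
Extend $g$ smoothly to $\mathbb R$. On $[-1,1]$ we have $f=f_0+f_1+f_2$, where
$$\begin{aligned}
f_0(x)&=\sum_id_i|x-x_i|^\alpha\chi(a(x-x_i)),\\
f_1(x)&=\sum_id_i|x-x_i|^\alpha\big(\chi(D(x-x_i))-\chi(a(x-x_i))\big),\\
f_2(x)&=\big(f(x)-f_0(x)-f_1(x)\big)\chi(x/4).
\end{aligned}$$
We approximate each part with the weight $a$.

The function $f_2$ is smooth and supported in $[-4,4]$, and $|f_2^{(j)}|\le C_jD^j$. For $F=f_2(\cdot/a)$, integration by parts gives $|\widehat{F'}(\xi)|\le C_jD(1+a|\xi|/D)^{-j}$ for every $j$. Hence
$$\int|\xi|^j|\widehat{F'}(\xi)|\,d\xi\le C_jD(D/a)^{j+1},\qquad j\ge0.$$
Apply Lemma 1 with $\nu=\mathcal D_MF$ and $\lambda=\tau\log n$. Together with (2.3), it approximates $F$ on $[-a,a]$ with error at most
$$CD^2a^{-1}n^{-\tau}+CaD(D/a)^{2M+1}.$$
This is $o(n^{-2\alpha})$ for a sufficiently large fixed $M$.

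To count these neurons, note that $f_2=f$ on $[-1,1]$ outside the $1/D$-neighbourhoods of the $x_i$. By Rolle's theorem, all derivatives of $f'$ vanish at each non-isolated zero of $f'$ in that region. The isolated zeros are countable. Therefore
$$|\{b:|b|\le a+\lambda,\ \nu(b)\ne0\}|\le a(L+2k/D)+2\lambda.$$
So $f_2$ requires at most $(1+o(1))\lambda aL/(2\pi^2)=(\frac12+o(1))n$ neurons.

In the variable $t=a(x-x_i)$, the $i$th term of $f_1$ is $d_i|t/a|^\alpha(\chi(Dt/a)-\chi(t))$. It is supported in $\frac12\le|t|\le a/D$, and each of its derivatives is bounded uniformly in $n$. Split it into $O(a/D)$ pieces by the translates of $\vartheta$. Apply Lemma 2 to each piece, with $K=\lceil n^\eta\rceil$, $p=\infty$ and a fixed $r>2\alpha/\eta$. This approximates $f_1$ within $o(n^{-2\alpha})$ using $O(n^{1-\eta})$ neurons.

For $f_0$, take $F(t)=|t|^\alpha\chi(t)$ in Lemma 2. Then
$$F^\sharp(v)=2^\alpha|v|^\alpha+|v|^{\alpha+2}h(v),\qquad h\in C^\infty[-1,1].$$
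The last term has $\lfloor\alpha\rfloor+1$ continuous derivatives. Hence (2.1) and (4.1) give $e_K(F^\sharp)\le(\beta_\alpha+o(1))(2/K)^\alpha$. At $x_i$ we use
$$K_i=\big\lfloor(\tfrac12-\eta)\,n\,|d_i|^{1/\alpha}/S\big\rfloor.$$
The resulting error for $f_0$ is at most
$$(\beta_\alpha+o(1))\Big(\frac{4S}{(1-2\eta)an}\Big)^\alpha\sum_{i=1}^k\operatorname{sech}^2\frac{a(x-x_i)}2.$$
The last sum is at most $1+o(1)$ uniformly in $x$, because the $x_i$ are distinct.

Altogether we have used at most $(1-\eta+o(1))n\le n$ neurons. Thus
$$\limsup\Big(\frac{n^2}{\log n}\Big)^\alpha E_n(f)\le\beta_\alpha\Big(\frac{4\tau LS}{(1-2\eta)\pi^2}\Big)^\alpha.$$
Letting $\eta\to0$ gives the upper estimate in (4.4).

*The lower estimate for $\alpha>1/2$.* Choose $N_n\in\mathcal N_n(a)$, $a=a_n$, with $\varepsilon=\|f-N_n\|\le E_n(f)+e^{-n}$. By the upper estimate, $\varepsilon\le C(n^{-2}\log n)^\alpha$. Theorem 1(iii), with $\gamma=2\alpha$, gives $a\le Cn/\log n$. Then (4.6) gives $a\ge cn/\log n$. In particular, by (2.7) and (2.8),
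$$U(x_i)=ax_i+o(1),\qquad aX'(U(x_i))\to1.$$

Fix $0<\eta<L$. Choose finitely many disjoint closed intervals $J_l\subset\Omega$ of total length at least $L-\eta$. Then choose $\delta>0$ so that the closed $\delta$-neighbourhoods of all the $J_l$ and all the $x_i$ are pairwise disjoint. By Theorem 1(ii), the neighbourhoods of the $J_l$ together contain at least
$$(1-o(1))\frac{(2\alpha-1)(L-\eta)\,a\log n}{2\pi^2}$$
of the points $u_j/a$.

Let $K_i$ now be the number of indices $j$ with $|u_j/a-x_i|\le\delta$. The other indices contribute $O(ne^{-\delta a/2})=o(1)$ to the sum in Lemma 6. We may therefore take $\Lambda_n=(K_i+\eta n)/2$ in that lemma, which gives
$$K_i+\eta n\ge(1-o(1))\,\frac2a\Big(\frac{|d_i|\beta_\alpha}\varepsilon\Big)^{1/\alpha}.$$
There are only $n$ thresholds, so adding these counts yields
$$(1+k\eta)n\ge(1-o(1))\left[\frac{2S}a\Big(\frac{\beta_\alpha}\varepsilon\Big)^{1/\alpha}+\frac{(2\alpha-1)(L-\eta)\,a\log n}{2\pi^2}\right]. \tag{4.7}$$
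The product of the two terms in brackets does not involve $a$. By the inequality of arithmetic and geometric means,
$$(1+k\eta)^2n^2\ge(1-o(1))\frac{4(2\alpha-1)(L-\eta)S\log n}{\pi^2}\Big(\frac{\beta_\alpha}\varepsilon\Big)^{1/\alpha}.$$
Letting $n\to\infty$ and then $\eta\to0$ completes the proof of (4.4).

*The case $0<\alpha\le1/2$.* The upper estimate is the familiar one for functions of bounded variation (cf. [11]). Let $V$ be the variation of $f$, and choose $-1=z_0<\dots<z_n=1$ so that $f$ has variation $V/n$ on each subinterval. As $a\to\infty$, the network
$$f(-1)+\sum_{j=1}^n\big(f(z_j)-f(z_{j-1})\big)s(a(x-z_j))$$
has error at most $2V/n+o(1)$.

Conversely, suppose that $n\|f-N_n\|\to0$ along a subsequence, with $N_n\in\mathcal N_n(a_n)$. Theorem 1(i) forces $a_n=O(n)$. Then (4.6) gives $\|f-N_n\|\ge cn^{-2\alpha}\ge c/n$, a contradiction. □

**Remark 1.** For $\alpha>1/2$ the proof also determines the best weight. Suppose that $N_n\in\mathcal N_n(a_n)$ and $\|f-N_n\|/E_n(f)\to1$. Then (4.7) holds for these networks as well. Take its two bracketed terms with $\eta=0$ and divide them by $n$. Their product tends to $1/4$ by (4.4), and their sum has upper limit at most $1$. Both therefore tend to $1/2$, so
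$$a_n\sim\frac{\pi^2n}{(2\alpha-1)L\log n}.$$

**Remark 2.** The barrier for $|x|^\alpha$ is caused by the common weight. The function $F(t)=|t|^\alpha(\chi(t)-\chi(2t))$ is smooth, and
$$|x/2|^\alpha=\sum_{j=0}^{K-1}2^{-j\alpha}F(2^{j-1}x)+O(2^{-K\alpha}),\qquad|x|\le1.$$
Applying Lemma 2 to each term gives a network with $K$ different weights, $K(K+2)$ neurons, and error $O(K^{-r})$ for every $r$. With individual weights, $|x|^\alpha$ is thus approximated faster than any power of the number of neurons.
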